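# Exact Convergence Rates of Kernel Mixture Proportion Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel mean estimators KM1 and KM2 of Ramaswamy, Scott and Tewari (2016) are standard tools for mixture proportion estimation. Both threshold the slope of an RKHS distance function, at levels chosen heuristically. We determine whether they converge, and how fast. KM1 is consistent exactly under irreducibility. KM2 with the Gaussian kernel is inconsistent whenever the unobserved component has a density. Under the anchor set condition and mild regularity, the error of KM1 on $N$ samples is $N^{-(g+o(1))/\log\log N}$, where $g$ is an explicit potential-theoretic constant of the two supports. Changing only the threshold, from $N^{-1/2}$ to $N^{-\log N}$, reduces this error to $N^{-1/2}$ up to logarithmic factors. For Matérn kernels the KM1 threshold is instead too small, and we find the exact order of the resulting underestimate.

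## 1. Introduction

In mixture proportion estimation (MPE) one observes samples from a distribution $H$ and from a mixture $F=(1-\kappa^*)G+\kappa^*H$, and wishes to recover $\kappa^*$. The problem underlies learning from positive and unlabelled data and learning with noisy labels. Ramaswamy, Scott and Tewari (2016), henceforth RST, approach it through the RKHS distance $\hat d(\lambda)$ from $\lambda\hat F+(1-\lambda)\hat H$ to the set of distributions on the sample. They estimate $\lambda^*=1/(1-\kappa^*)$ by the point where $\hat d$, or its slope, crosses a threshold.

RST prove a parametric rate under a separability condition with zero tolerance, for thresholds that depend on unknown quantities. For a universal kernel under the anchor set condition they obtain convergence without a rate. Their algorithms KM1 and KM2 use the Gaussian kernel and heuristic thresholds. It is thus natural to ask what these algorithms converge to, how fast, and where the threshold ought to be.

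One might expect that a threshold much below the sampling error $N^{-1/2}$ of the embeddings would detect only noise. Our main finding is that for the Gaussian kernel the right threshold is smaller than every power of $N$. To the left of $\lambda^*$, the projection onto valid distributions absorbs almost all of the noise. To the right, the signal is flatter than any polynomial. The table gives our results in $\mathbb R^D$, under the anchor set condition and the regularity conditions stated later.

| Kernel | Threshold | Error $\hat\lambda-\lambda^*$ |
|---|---|---|
| Gaussian | KM2 | at least a positive constant |
| Gaussian | KM1 | positive, equal to $N^{-(g+o(1))/\log\log N}$ |
| Gaussian | $N^{-\log N}$ | $O(N^{-1/2}\,\mathrm{polylog}\,N)$ |
| Matérn, Sobolev order $s$ | KM1 | negative, of exact order $N^{-1/2+D/(4s)}$ |

Section 2 fixes notation and Section 3 gives a dual form of the distance. Section 4 treats consistency for general kernels. Sections 5 and 6 give rates for Gaussian and Matérn kernels. Section 7 discusses earlier work and Section 8 concludes. Complete proofs are in the supplementary material.

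## 2. Problem Setup and Notations

Let $G\ne H$ be distributions on a metric space, with compact supports $K_G,K_H$, and let $\kappa^*\in(0,1)$. The estimators do not depend on the ambient space, so we take $\mathcal X=K_G\cup K_H$. We observe independent i.i.d. samples of size $n$ from $F$ and $m$ from $H$. Their empirical distributions are $\hat F,\hat H$, and $S$ is the pooled sample.

Limits are taken as $N=\min(m,n)\to\infty$ with $G,H,\kappa^*$ fixed, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on the sample sizes and may change between lines. We write $X_N\asymp_P a_N$ if for every $\epsilon>0$ there are $c,C$ with $\liminf\Pr(ca_N\le X_N\le Ca_N)\ge1-\epsilon$. Also $P(f)=\int f\,dP$, $P|f|=P(|f|)$ and $\|f\|_A=\sup_A|f|$.

Let $k$ be a continuous kernel with $k(x,x)\le1$, RKHS $\mathcal H$ and mean embedding $\phi$. Let $\mathcal C$ and $\mathcal C_S$ be the sets of embeddings of distributions on $\mathcal X$ and on $S$. RST define

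$$d(\lambda)=\operatorname{dist}\big(\phi(\lambda F+(1-\lambda)H),\mathcal C\big),\qquad \hat d(\lambda)=\operatorname{dist}\big(\phi(\lambda\hat F+(1-\lambda)\hat H),\mathcal C_S\big).$$

Both functions are convex and non-decreasing on $[0,\infty)$, with $d=0$ on $[0,\lambda^*]$ and $\hat d=0$ on $[0,1]$ (RST, Propositions 1 and 2). Hence the right derivative satisfies

$$\frac{\hat d(\lambda)}{\lambda}\le\hat d'(\lambda)\le\frac{\hat d(\tilde\lambda)}{\tilde\lambda-\lambda}\qquad(0<\lambda<\tilde\lambda).\tag{1}$$

The value and gradient thresholding estimators are

$$\hat\lambda^V_\tau=\inf\{\lambda:\hat d(\lambda)\ge\tau\},\qquad\hat\lambda^G_\tau=\inf\{\lambda:\hat d'(\lambda)\ge\tau\}.$$

A statement about $\hat\lambda_\tau$ applies to both. KM1 is $\hat\lambda^G_\tau$ with $\tau=N^{-1/2}$. KM2 is $\hat\lambda^G_\tau$ with $\tau=0.8\,\hat d'(1)+0.2\|\phi(\hat F)-\phi(\hat H)\|$. We assume that they are computed exactly. All thresholds other than that of KM2 are deterministic.

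We use three known conditions.

- $G$ is *irreducible* if $G\ge\gamma H$ holds for no $\gamma>0$.
- The *anchor set condition* holds if some compact set of positive $H$-measure misses $K_G$. This is equivalent to $K_H\not\subseteq K_G$, and implies irreducibility.
- *Separability* with margin $\alpha>0$ and tolerance $\beta$ holds if $G(h)\le\min_{\mathcal X}h+\beta\le H(h)-\alpha$ for some $h$ with $\|h\|_{\mathcal H}\le1$.

## 3. The Dual Form of the $\mathcal C$-distance

Split $\hat F=\hat F_G+\hat F_H$ according to the unobserved component that generated each point. The signed measure $Z=\hat F_H-\kappa^*\hat H$ has mean zero. For $|u|\le1$ put $\lambda_u=\lambda^*(1+u)$ and

$$L_u=(\lambda_u-1)\hat H-\lambda_u\hat F=u\hat H-\lambda_uZ-\lambda_u\hat F_G.$$

Then $\mathbf EL_u=uH-(1+u)G$. Define

$$\mathcal F=\{h-\min\nolimits_{\mathcal X}h:\|h\|_{\mathcal H}\le1\},\qquad\hat{\mathcal F}=\{h-\min\nolimits_Sh:\|h\|_{\mathcal H}\le1\}.$$

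**Proposition 1.** *We have*

$$\hat d(\lambda_u)=\max_{f\in\hat{\mathcal F}}L_u(f),\qquad d(\lambda_u)=\max_{f\in\mathcal F}\mathbf EL_u(f).$$

*If $h\in\mathcal H$ is nonzero and $h\ge0$ on $\mathcal X$, then $\hat d(\lambda_u)\ge L_u(h)/\|h\|_{\mathcal H}$. Uniformly in $u$,*

$$d(\lambda_u)-O_P(N^{-1/2})\le\hat d(\lambda_u)\le d(\lambda_u)+o_P(1).$$

Functions in $\hat{\mathcal F}$ are non-negative on the sample, so for $t\in(0,1]$ they satisfy

$$L_{-t}(f)\le-\lambda_{-t}Z(f)-t\hat H|f|.\tag{2}$$

Thus only functions that are small in $L^1(H)$ can pick up noise. This improves on the $O_P(N^{-1/2})$ bound of RST for every kernel.

**Lemma 2.** *If $t_N\in(0,1]$ and $\sqrt N\,t_N\to\infty$, then $\hat d(\lambda_{-t_N})=o_P(N^{-1/2})$.*

## 4. Consistency for General Kernels

Let

$$\alpha_0=\max\{H(f):f\in\mathcal F,\ G(f)=0\}.$$

This is the largest margin with which separability holds at zero tolerance, and it is $0$ if there is no such margin.

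**Theorem 3.** *Let $\tau=aN^{-1/2}$ for any constant $a>0$.*

*(a) If $k$ is characteristic, then $\hat\lambda_\tau\to\lambda^*$ in probability if and only if $G$ is irreducible. In particular this holds for KM1.*

*(b) $\hat\lambda^V_\tau-\lambda^*=O_P(N^{-1/2})$ if and only if $\alpha_0>0$.*

*(c) The right derivative of $d$ at $\lambda^*$ is $\alpha_0/\lambda^*$. KM2 is consistent if $\alpha_0>0.2\|\phi(G)-\phi(H)\|$. If the reverse strict inequality holds, KM2 is at least $\lambda^*+c$ w.h.p.*

So separability at zero tolerance is not needed for consistency, but it is exactly what value thresholding at this level needs for the parametric rate.

## 5. Convergence of Thresholding Estimators with the Gaussian Kernel

In this section $\mathcal X\subset\mathbb R^D$ and $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$. The bandwidth may depend on the data in any way, provided it lies w.h.p. in a fixed interval $[\sigma_0,\sigma_1]\subset(0,\infty)$. This covers the median-based selection rule of RST when $G$ and $H$ have no atoms.

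**Corollary 4.** *If $K_G$ has positive Lebesgue measure, then $\alpha_0=0$ for every bandwidth, and KM2 is at least $\lambda^*+c$ w.h.p.*

This holds even when the two supports are disjoint. To find the rates for vanishing thresholds we use polynomials. Let $\mathcal P_j$ denote those of degree at most $j$.

**Definition 5.** For a distribution $P$ whose support has non-empty interior, let

$$B_j(P)=\sup_{0\ne p\in\mathcal P_j}\frac{\|p\|^2_{\operatorname{supp}P}}{P(p^2)}.$$

We call such a $P$ *regular* if $\log B_j(P)=o(j)$, and *regular of order $b$* if $B_j(P)\le Cj^b$ for $j\ge1$.

Regularity is the classical Bernstein–Markov property. For example, suppose the support is a finite union of convex bodies on which $P$ has a density bounded below. If $|p|$ is maximal at a point $x$ of one of these bodies $V$, Markov's inequality on segments shows that $|p|\ge|p(x)|/2$ on $x+(V-x)/(4j^2)$. So $P$ is regular of order $2D$.

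Define

$$\varepsilon_j^-=\inf_{p\in\mathcal P_j}\frac{G|p|}{H|p|},\qquad\varepsilon_j^+=\inf_{p\in\mathcal P_j,\ p\ge0\text{ on }\mathcal X}\frac{G(p)}{H(p)},\qquad g=\sup_{j\ge1}\sup_{p\in\mathcal P_j}\frac1j\log\frac{\|p\|_{\mathcal X}}{\|p\|_{K_G}},$$

omitting polynomials that give a zero denominator. Clearly $\varepsilon^-_j\le\varepsilon^+_j\le1$. By the Weierstrass theorem, $\varepsilon_j^+\to0$ exactly when $G$ is irreducible.

The constant $g$ is the supremum over $K_H$ of the logarithmic Siciak extremal function of $K_G$ (Siciak, 1962). When $K_G$ has interior, $g$ is finite, and it is positive exactly under the anchor set condition. If $K_G$ is a convex body symmetric about the origin, and $R>1$ is the least number with $K_H\subseteq RK_G$, the extremal property of Chebyshev polynomials gives $g=\operatorname{arccosh}R$.

The next theorem says that choosing a threshold $\tau$ amounts to choosing the polynomial degree

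$$\ell=\ell(\tau)=\frac{2\log(1/\tau)}{\log\log(1/\tau)}.$$

**Theorem 6.** *Let $G$ be regular and irreducible, and let $H$ be arbitrary. Let $\tau\to0$ with $\ell\le a\log N$, for a constant $a$ such that $ag<1/2$. Then for every $\delta\in(0,1)$, w.h.p.,*

$$c\,\varepsilon^-_{(1+\delta)\ell}\le\hat\lambda_\tau-\lambda^*\le C\,\varepsilon^+_{(1-\delta)\ell}.$$

*Proof (Sketch).* Up to factors $C^j$, every function in the unit ball is within $1/\sqrt{j!}$ of $\mathcal P_j$, and every bounded element of $\mathcal P_j$ yields a witness of norm $\sqrt{j!}$. Solving $\sqrt{j!}=1/\tau$ gives $j\sim\ell$. ∎

**Theorem 7.** *(a) Let $G$ be regular and let the anchor set condition hold. For $\tau$ as in Theorem 6,*

$$\hat\lambda_\tau-\lambda^*=\exp\big(-(g+o_P(1))\,\ell(\tau)\big).$$

*In particular, for KM1 and for value thresholding with $\tau\asymp N^{-1/2}$,*

$$\hat\lambda_\tau-\lambda^*=N^{-(g+o_P(1))/\log\log N}.$$

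*(b) Let $\mathcal X=[-1,1]^D$, and let $H$ and $G$ have densities within constant factors of $1$ and $|x|^\theta$ respectively, where $\theta>0$. Then the same two estimators satisfy $\hat\lambda_\tau-\lambda^*\asymp_P(\log\log N/\log N)^\theta$.*

Part (a) describes every pair satisfying its hypotheses. The exponent does not depend on the bandwidth, on $\kappa^*$, or on the mass of the anchor set. It also shows that no polynomially small threshold gives a polynomial rate. Smaller thresholds do.

**Theorem 8.** *Let $H$ be regular of order $b$, and let $G$ be any irreducible distribution. If $\log(1/\tau)/\log N\to\infty$ and $\ell^{D+b}=o(N)$, then*

$$|\hat\lambda_\tau-\lambda^*|=O_P\Big(\varepsilon^+_{\ell/2}+\sqrt{\ell^{D+b}/N}\Big).$$

*In particular, under the anchor set condition, the threshold $\tau=N^{-\log N}$ gives*

$$|\hat\lambda_\tau-\lambda^*|=O_P\big((\log N)^{D+b}/\sqrt N\big).$$

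This threshold involves no unknown quantity, and the quadratic program of RST is unchanged. It must be solved to $O(\log^2N)$ bits of accuracy, which takes polynomial time but calls for extended precision arithmetic.

## 6. Convergence of Gradient Thresholding with Matérn Kernels

In this section $k$ is a Matérn kernel, whose RKHS is the Sobolev space $W_2^s(\mathbb R^D)$, $s>D/2$, with an equivalent norm. We assume that $K_H=[0,1]^D$, that $H$ has a density bounded above and below there, and that the anchor set condition holds.

A smooth bump in $K_H\setminus K_G$ shows that $\alpha_0>0$. Value thresholding therefore attains the parametric rate, by Theorem 3(b). Gradient thresholding is governed by the exact size of the noise to the left of $\lambda^*$.

**Lemma 9.** *Let $e(t)=t(Nt^2)^{-s/D}$. There are constants $c,C$ such that, for every sequence $t\to0^+$ with $Nt^2\to\infty$ and every $M>0$,*

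$$\Pr\big(\hat d(\lambda_{-t})<c\,e(t)\big)\to0,\qquad\limsup\Pr\big(\hat d(\lambda_{-t})>Me(t)\big)\le C/M^2.$$

*Proof (Sketch).* On cells of volume much larger than $1/(Nt^2)$, the second term of (2) absorbs the noise. On smaller cells it does not, and a sum of bumps at that scale is an optimal witness up to a constant. ∎

**Theorem 10.** *If $\tau\to0$ and $N^{s/D}\tau\to\infty$, then*

$$\lambda^*-\hat\lambda^G_\tau\asymp_PN^{-1/2}\tau^{-D/(2s)}.$$

*In particular KM1 underestimates $\lambda^*$ by an amount of exact order $N^{-1/2+D/(4s)}$.*

For the Laplace kernel $s=(D+1)/2$. The error of KM1 is then of order $N^{-1/(2D+2)}$, although separability holds with zero tolerance.

## 7. Other Work on Mixture Proportions and Kernel Embeddings

The closest results are Theorems 11–13 of RST and the remark following them. The upper deviation bound in Theorem 3(b), and the consistency half of Theorem 3(c), follow their argument. Their gradient theorem requires a threshold above $12N^{-1/2}$ and so does not cover KM1. They give no lower bounds on the error.

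Blanchard et al. (2010) construct an estimator that is consistent under irreducibility, and Scott (2015) proves a nearly parametric rate for it under the anchor set condition. Garg et al. (2021) obtain rates given a suitable classifier. Thus other methods were known to reach the order in Theorem 8. What is new is that the Gaussian kernel estimator reaches it, and needs a superpolynomially small threshold to do so. Yao et al. (2022) and Zhu et al. (2023) address the overestimation caused by a failure of irreducibility. The overestimation in Section 5 occurs even when irreducibility holds.

Inouzhe (2026) studies an analogous distance between trimmed embeddings, in order to bound total variation. That distance leaves zero linearly under separation and tangentially when the components touch. In the touching case he proves polynomial guarantees for Sobolev kernels and logarithmic ones for the Gaussian kernel, without matching lower bounds. Theorems 7 and 10 are two-sided, and Theorem 7(a) includes well separated components.

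De Vito et al. (2014) observed that analyticity prevents the Gaussian kernel from separating sets, which is the idea behind $\alpha_0=0$. Vayer and Gribonval (2023) and Pegoraro (2026) show that the Gaussian embedding has no Hölder inverse in the worst case. Hayakawa et al. (2022) and Hayakawa (2026) show that the convex hull of a sample approximates a true mean embedding faster than $N^{-1/2}$. Our noise bounds are related, but the target here is a random signed measure.

Several techniques are borrowed. The localisation bound behind Lemma 2 is of the type proved by Mendelson (2002). The numbers $\varepsilon_j^+$ are a variant of the upper bounds of Lasserre (2011), applied to $dG/dH$. Trading polynomial growth against approximation error is standard in extrapolation (Demanet and Townsend, 2019), and the degree $\log N/\log\log N$ is familiar from Gaussian mixtures (Wu and Yang, 2020). Dyadic partitions and random test functions go back to the matching literature (Ajtai et al., 1984).

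## 8. Conclusion

The appropriate threshold for kernel MPE depends strongly on the smoothness of the kernel. The KM1 threshold is far too large for the Gaussian kernel and too small for Matérn kernels, and we have found the exact cost in each case. Our results are asymptotic in fixed dimension, and do not predict accuracy at moderate sample sizes. We have not determined the best logarithmic factor in Theorem 8.

---

# Supplementary Material

## A. Proofs of Proposition 1 and Lemma 2

Let $\mathcal B=\{h+z:\|h\|_{\mathcal H}\le1,\ z\in[-1,1]\}$, which contains $\mathcal F$ and $\hat{\mathcal F}$. By the Arzelà–Ascoli theorem and weak compactness of the unit ball, $\mathcal B$ and $\mathcal F$ are compact in $C(\mathcal X)$. The law of large numbers therefore holds uniformly for $f$ and $|f|$ with $f\in\mathcal B$. The sets $\mathcal C$ and $\mathcal C_S$ are convex and compact.

**Proof of Proposition 1.** The distance from $y$ to a compact convex set $A$ is $\max_{\|h\|\le1}\min_{z\in A}\langle h,z-y\rangle$. Hence

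$$\hat d(\lambda_u)=\max_{\|h\|\le1}\{\min\nolimits_Sh+L_u(h)\},\qquad d(\lambda_u)=\max_{\|h\|\le1}\{\min\nolimits_{\mathcal X}h+\mathbf EL_u(h)\}.$$

As $L_u(1)=-1$, this gives the two formulas and the bound for $h\ge0$. For the last claim, $\|\phi(L_u-\mathbf EL_u)\|=O_P(N^{-1/2})$ uniformly in $u$, and

$$0\le\min\nolimits_Sh-\min\nolimits_{\mathcal X}h\le\max_{x\in\mathcal X}\min_{y\in S}\|\phi(x)-\phi(y)\|=o_P(1),\tag{3}$$

because $F$ has support $\mathcal X$. ∎

**Proof of Lemma 2.** Represent $f=h+z$ by $(h,z)\in\mathcal H\oplus\mathbb R$, with feature map $\tilde\phi=(\phi,1)$. The operator $\Sigma=H(\tilde\phi\otimes\tilde\phi)$ has eigenvalues $\mu_i$ with $\sum\mu_i\le2$. If $f\in\mathcal B$ and $H|f|\le\delta$, then

$$\|(\Sigma+\delta)^{1/2}(h,z)\|^2\le H(f^2)+2\delta\le4\delta.$$

By independence, $\mathbf E\|(\Sigma+\delta)^{-1/2}Z(\tilde\phi)\|^2\le\frac2N\sum_i\frac{\mu_i}{\mu_i+\delta}$. Cauchy–Schwarz now gives

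$$N\,\mathbf E\sup_{f\in\mathcal B,\ H|f|\le\delta}Z(f)^2\le8\sum_i\frac{\delta\mu_i}{\mu_i+\delta}.\tag{4}$$

The right side is at most $16$ and tends to $0$ with $\delta$. Taking $\delta=2$ shows that $\sup_{\mathcal B}|Z(f)|=O_P(N^{-1/2})$.

Fix $\delta>0$. W.h.p., every $f\in\hat{\mathcal F}$ with $H|f|>\delta$ has $\hat H|f|\ge\delta/2$, and hence has $L_{-t_N}(f)<0$ by (2). The other $f$ satisfy $L_{-t_N}(f)\le\lambda^*|Z(f)|$. Apply (4) and let $\delta\to0$. ∎

## B. Proof of Theorem 3

**(a)** Fix $t\in(0,1/2)$. By Lemma 2 and (1), both $\hat d$ and $\hat d'$ are $o_P(N^{-1/2})$ at $\lambda_{-2t}$. Thus $\hat\lambda_\tau\ge\lambda_{-2t}$ w.h.p.

If $G$ is reducible, then $F$ also has a decomposition with a proportion in $(\kappa^*,1)$. Applying the same bound to that decomposition proves inconsistency.

Let $G$ be irreducible and $u\in(0,1]$. If $d(\lambda_u)=0$, then $\phi(G)=\phi\big((P+uH)/(1+u)\big)$ for some distribution $P$. As $k$ is characteristic, this contradicts irreducibility. So $d(\lambda_u)>0$, and Proposition 1 and (1) give $\hat\lambda_\tau\le\lambda_u$ w.h.p.

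**(b)** By Lemma 2, $\hat\lambda^V_\tau\ge\lambda_{-t_N}$ w.h.p. whenever $\sqrt Nt_N\to\infty$. Hence $(\lambda^*-\hat\lambda^V_\tau)_+=O_P(N^{-1/2})$. If $\alpha_0>0$, the bound $\hat d(\lambda_u)\ge\alpha_0u-O_P(N^{-1/2})$ from Proposition 1 controls the other side.

Suppose $\alpha_0=0$. Fix $A,\delta>0$ and let $u=A/\sqrt N$. By compactness, $G(f)$ is bounded away from zero on $\{f\in\mathcal F:H(f)\ge\delta/2\}$. By (3) and the uniform law of large numbers, w.h.p. $\hat F_G(f)\ge c$ for all $f\in\hat{\mathcal F}$ with $H|f|>\delta$. All these $f$ have $L_u(f)<0$ w.h.p. The others satisfy

$$\sqrt NL_u(f)\le A(\delta+o_P(1))+2\lambda^*\sqrt N|Z(f)|.$$

Using (4) and letting $\delta\to0$, we get $\hat d(\lambda_u)=o_P(N^{-1/2})$. So $\hat\lambda^V_\tau\ge\lambda^*(1+A/\sqrt N)$ w.h.p., for every $A$.

**(c)** For $u>0$,

$$d(\lambda_u)/u=\max_{f\in\mathcal F}\{H(f)-G(f)-G(f)/u\}\ge\alpha_0.$$

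A maximiser has $G(f)\le2u$. Every limit point of maximisers as $u\to0$ therefore has $G(f)=0$, so $d(\lambda_u)/u\to\alpha_0$. This gives the derivative.

By (1), $\hat d'(\lambda)\to0$ in probability for $\lambda<\lambda^*$, and in particular for $\lambda=1$. So the KM2 threshold converges to $\nu=0.2\|\phi(G)-\phi(H)\|/\lambda^*$.

Suppose $\nu<\alpha_0/\lambda^*$. Then $\alpha_0>0$, which forces $\nu>0$. For $\lambda>\lambda^*$, the slope $\hat d'(\lambda)$ is at least the secant slope over $[\lambda^*,\lambda]$, whose limit is at least $\alpha_0/\lambda^*$. Consistency follows.

Suppose $\nu>\alpha_0/\lambda^*$. The slope $\hat d'(\lambda^*+c)$ is at most the secant slope over $[\lambda^*+c,\lambda^*+2c]$, whose limit is below $\nu$ for small $c$. So KM2 is at least $\lambda^*+c$ w.h.p. ∎

## C. Proof of Corollary 4

For a finite signed measure $\rho$,

$$\|\phi_\sigma(\rho)\|^2=\Big(\frac{\sigma^2}{2\pi}\Big)^{D/2}\int\Big|\int e^{i\omega\cdot x}d\rho(x)\Big|^2e^{-\sigma^2|\omega|^2/2}\,d\omega.$$

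So $\sigma^{-D/2}\|\phi_\sigma(\rho)\|$ is non-increasing in $\sigma$, and

$$c\,\hat d_{\sigma_1}\le\hat d_\sigma\le C\,\hat d_{\sigma_0}\qquad\text{for all }\sigma\in[\sigma_0,\sigma_1].\tag{5}$$

If $f\in\mathcal F$ and $G(f)=0$, then $f$ vanishes on $K_G$. It is the restriction of a real analytic function on $\mathbb R^D$, and $K_G$ has positive measure, so $f=0$. Thus $\alpha_0=0$.

The KM2 threshold is w.h.p. at least $c\|\phi_{\sigma_1}(\hat F-\hat H)\|$, which has a positive limit. By (1) and (5), for small fixed $\epsilon>0$,

$$\hat d_\sigma'(\lambda^*+\epsilon)\le C\,d_{\sigma_0}(\lambda^*+2\epsilon)/\epsilon+o_P(1).$$

By Theorem 3(c), the first term on the right tends to $0$ with $\epsilon$. ∎

## D. Proof of Theorem 6

The proofs of Theorems 6 and 8 use only (1) and one-sided bounds on $\hat d$ in which constant factors do not matter. By (5), it suffices to prove those bounds for a fixed bandwidth. Let $w(x)=e^{-|x|^2/2\sigma^2}$ and $w_0=\min_{\mathcal X}w>0$.

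**Lemma 11.** *Let $Q$ be a cube. There is a constant $C$ such that for all integers $j\ge1$:*

*(i) for every $f\in\mathcal B$ there is $p\in\mathcal P_j$ with $\|f-p\|_{\mathcal X}\le r_j:=C^j/\sqrt{j!}$;*

*(ii) $\|wp\|_{\mathcal H}\le C^j\sqrt{j!}\,\|p\|_Q$ for every $p\in\mathcal P_j$.*

*Proof.* We may work in the RKHS on $\mathbb R^D$. Differentiating the reproducing formula shows that every $i$th directional derivative of a function in the unit ball is bounded by $\sigma^{-i}\sqrt{(2i-1)!!}\le(\sqrt2/\sigma)^i\sqrt{i!}$. Taylor's theorem gives (i).

Expand $p$ in the tensor Chebyshev polynomials of $Q$. The coefficients are at most $2^D\|p\|_Q$ in absolute value. Hence the monomial coefficients of $p$ have absolute sum at most $C^j\|p\|_Q$. The functions $w(x)x^\iota/(\sigma^{|\iota|}\sqrt{\iota!})$, over multi-indices $\iota$, form an orthonormal basis of the RKHS (Steinwart et al., 2006). This gives (ii). ∎

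The coefficient bound also shows that $g<\infty$ when $K_G$ has interior.

**Lemma 12.** *Let $(\hat P,P)$ be one of $(\hat F_G,G)$, $(\hat F_H,H)$, $(\hat H,H)$. Then*

$$\mathbf E\sup_{p\in\mathcal P_j,\ P(p^2)\le1}\big|(\hat P-\mathbf E\hat P)(|p|)\big|\le4\sqrt{(j+1)^D/N}.$$

*Proof.* Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two. They bound the left side by four times the expected supremum of the Rademacher average of $p$ over the points of $\hat P$. Expand $p$ in an $L^2(P)$-orthonormal basis, which has at most $(j+1)^D$ elements. By the Cauchy–Schwarz and Jensen inequalities, that expectation is at most $\sqrt{(j+1)^D/N}$. ∎

We record two further facts. Since $P(p^2)\le\|p\|_{\operatorname{supp}P}\,P|p|$, every $p\in\mathcal P_j$ satisfies

$$\|p\|_{\operatorname{supp}P}\le B_j(P)\,P|p|,\qquad P(p^2)\le B_j(P)\,(P|p|)^2.\tag{6}$$

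By Stirling's formula, if $j=\lfloor\xi\ell(\tau)\rfloor$ for a fixed $\xi>0$, then

$$\sqrt{j!}=\tau^{-\xi+o(1)},\qquad C^j=\tau^{o(1)}.\tag{7}$$

**Proof of Theorem 6.** As $\varepsilon^\pm_j$ are non-increasing in $j$, we may take $\delta$ so small that $(1+\delta)ag<1/2$. Let $j=\lfloor(1+\delta)\ell\rfloor$ and $A=B_j(G)e^{gj}$. By (6) and the definition of $g$,

$$\|p\|_{\mathcal X}\le A\,G|p|\qquad(p\in\mathcal P_j).\tag{8}$$

Regularity gives $A=e^{(g+o(1))j}$. Hence $A\le N^{1/2-c}$ for large $N$, and $A=\tau^{o(1)}$.

*Lower bound.* Let $u=\varepsilon_j^-/2$. By (8), $1/(2A)\le u\le1/2$. By Lemma 12 and (8), w.h.p. every $p\in\mathcal P_j$ satisfies

$$|(L_u-\mathbf EL_u)(|p|)|\le O_P\big(\sqrt{j^D/N}\big)\|p\|_{\mathcal X}\le\tfrac12G|p|.$$

On this event $L_u(|p|)\le uH|p|-\frac12G|p|\le0$.

Given $f\in\hat{\mathcal F}$, take $p$ from Lemma 11(i). Since $f\ge0$ on $S$, and $L_u$ has bounded total variation,

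$$L_u(f)=L_u(|f|)\le L_u(|p|)+Cr_j\le Cr_j.$$

By (7), $\hat d(\lambda_u)\le\tau^{1+\delta+o(1)}$. As $u=\tau^{o(1)}$, (1) shows that $\hat d$ and $\hat d'$ are both below $\tau$ at $\lambda_{u/2}$. Hence $\hat\lambda_\tau\ge\lambda_{u/2}$.

*Upper bound.* Let $i=\lfloor(1-\delta)\ell\rfloor$. Choose $p\in\mathcal P_i$, non-negative on $\mathcal X$, with $G(p)=1$ and $H(p)\ge1/(2\varepsilon_i^+)$. Let $u=8\varepsilon_i^+/w_0$, which is eventually at most $1$ by irreducibility. Then

$$\mathbf EL_u(wp)\ge uw_0H(p)-2G(p)\ge2.$$

By (8) the variance is at most $CA^2/N\to0$, so $L_u(wp)\ge1$ w.h.p.

Lemma 11(ii), with $Q\subset K_G$, gives $\|wp\|_{\mathcal H}\le C^i\sqrt{i!}\,A$. By Proposition 1 and (7), $\hat d(\lambda_u)\ge\tau^{1-\delta+o(1)}$. By (1), both $\hat d$ and $\hat d'$ exceed $\tau$ at $\lambda_u$. Hence $\hat\lambda_\tau\le\lambda_u$. ∎

## E. Proof of Theorem 7

**(a)** By (8), $\varepsilon^-_j\ge e^{-(g+o(1))j}$.

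Let $0<g'<g$. Choose an integer $i$ and $q\in\mathcal P_i$ with $\|q\|_{K_G}\le1$ and $\|q\|_{\mathcal X}>e^{g'i}$. The open set $U=\{|q|>e^{g'i}\}$ meets $K_H$, so $H(U)>0$. Testing with $q^{2\lfloor j/(2i)\rfloor}$ gives

$$\varepsilon_j^+\le e^{-g'(j-2i)}/H(U).\tag{9}$$

Thus $\varepsilon_j^\pm=e^{-(g+o(1))j}$. Apply Theorem 6 and let $\delta\to0$. For $\tau\asymp N^{-1/2}$ we have $\ell\sim\log N/\log\log N$.

**(b)** We show that $\varepsilon_j^\pm\asymp j^{-\theta}$.

Let $q$ be a univariate polynomial of degree at most $j$. Then $q(\cos y)\sin y$ is a trigonometric polynomial of degree at most $j+1$, and each of its Fourier coefficients is at most $\frac1\pi\int_{-1}^1|q|$ in modulus. So $|q(x)|\le Cj\int_{-1}^1|q|$ for $|x|\le1/2$. By Fubini's theorem, for $p\in\mathcal P_j$ the slab $|x_1|\le c/j$ carries at most half of $\int_{\mathcal X}|p|$. This gives $\varepsilon_j^-\ge cj^{-\theta}$.

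For the other direction, fix an integer $r$ with $2r>\theta+1$. Let $i$ be the largest odd integer with $2rDi\le j$, and put

$$p(x)=\prod_{l=1}^D\Big(\frac{T_i(x_l)}{i\,x_l}\Big)^{2r},$$

where $T_i$ is the Chebyshev polynomial. Since $|T_i(y)|=|\sin(i\arcsin y)|$, each factor is at most $\min(1,|ix_l|^{-2r})$, and is at least $(2/\pi)^{2r}$ when $|x_l|\le1/i$. Thus $H(p)\ge ci^{-D}$ and $G(p)\le Ci^{-D-\theta}$, so $\varepsilon_j^+\le Cj^{-\theta}$.

In particular $G$ is irreducible. It is regular, because $G(p^2)\ge\varepsilon^-_{2j}H(p^2)$ for $p\in\mathcal P_j$ and $H$ is regular. Theorem 6 now applies with $g=0$. ∎

## F. Proof of Theorem 8

Let $j=\lfloor2\ell\rfloor$ and $\eta=\sqrt{\ell^{D+b}/N}$. The hypotheses give $\eta\to0$ and $\eta=\tau^{o(1)}$. By Lemma 12 and (6),

$$\zeta:=\sup_{0\ne p\in\mathcal P_j}\frac{|Z(|p|)|+|(\hat H-H)(|p|)|}{H|p|}=O_P(\eta).$$

*Lower bound.* Let $t=M\eta$, which is eventually below $1/2$. For a large constant $M$, the event $\zeta\le t/(2\lambda^*)$ has probability as close to one as we wish. On this event, take $f\in\hat{\mathcal F}$ and $p$ from Lemma 11(i). Since $Z(f)=Z(|f|)$, (2) gives

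$$L_{-t}(f)\le\big(\lambda^*\zeta-t(1-\zeta)\big)H|p|+Cr_j\le Cr_j=\tau^{2+o(1)}.$$

By (1), $\hat d$ and $\hat d'$ are below $\tau$ at $\lambda_{-2t}$. Hence $\hat\lambda_\tau\ge\lambda_{-2t}$.

*Upper bound.* Let $i=\lfloor\ell/2\rfloor$. Choose $p\in\mathcal P_i$, non-negative on $\mathcal X$, with $H(p)=1$ and $G(p)\le\varepsilon^+_i+\eta$. Then:

- $\hat H(wp)\ge w_0(1-\zeta)$;
- $Z(wp)=O_P(\eta)$, by (6) and Chebyshev's inequality;
- $\hat F_G(wp)=O_P(\varepsilon_i^++\eta)$, by Markov's inequality.

Let $u=M(\varepsilon_i^++\eta)$, which tends to zero. For large $M$, we have $L_u(wp)\ge\eta$ with probability as close to one as we wish. By (6) and Lemma 11(ii) with $Q\subset K_H$,

$$\|wp\|_{\mathcal H}\le C^i\sqrt{i!}\,B_i(H)=\tau^{-1/2+o(1)}.$$

So $\hat d(\lambda_u)\ge\tau^{1/2+o(1)}$, and $\hat\lambda_\tau\le\lambda_u$ by (1).

*The special case.* Under the anchor set condition, the Weierstrass theorem gives a polynomial $q$ with $\|q\|_{K_G}\le1<\|q\|_{K_H}$. The argument for (9) uses no regularity and gives $\varepsilon_i^+\le Ce^{-ci}$. For $\tau=N^{-\log N}$ we have $\ell\sim\log^2N/\log\log N$, so this term is $o(N^{-1/2})$. ∎

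## G. Proofs of Lemma 9 and Theorem 10

Let $v=1/(Nt^2)$, so that $e(t)=tv^{s/D}$, $v\to0$ and $Nv\to\infty$. Write $|Q|$ for the volume of a cube $Q$.

**Upper bound in Lemma 9.** Let $\mathcal P=\mathcal P_{\lceil s\rceil-1}$. Let $|h|_Q$ be the Sobolev seminorm of order $s$ on $Q$, in the Slobodeckij form if $s$ is not an integer. For disjoint cubes, $\sum_Q|h|_Q^2\le C\|h\|_{\mathcal H}^2$.

Let $R_Qh$ be $h$ minus its $L^2(Q)$ projection onto $\mathcal P$, set to zero outside $Q$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give

$$\|R_Qh\|_Q\le C|Q|^{s/D-1/2}|h|_Q.$$

So $R_Qh(x)=\langle h,\xi_Q(x)\rangle$ in the Hilbert space $W_2^s(Q)/\mathcal P$ with norm $|\cdot|_Q$, where $\|\xi_Q(x)\|\le C|Q|^{s/D-1/2}1_Q(x)$.

*Step 1: good cubes.* Call a dyadic cube $Q\subseteq[0,1]^D$ *good* if

$$\lambda^*|Z(p1_Q)|\le t\hat H(|p|1_Q)\qquad\text{for all }p\in\mathcal P,$$

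and *bad* otherwise. Transport a fixed basis $(p_i)$ of $\mathcal P$ from the unit cube to $Q$, and fix a small $c_0>0$. By Bernstein's inequality, outside an event of probability $Ce^{-cNt^2|Q|}$, we have for all $i,l$

$$|Z(p_i1_Q)|\le c_0t|Q|,\qquad|(\hat H-H)(p_ip_l1_Q)|\le c_0|Q|.$$

All norms on $\mathcal P$ are equivalent. So if $\|p\|_Q=1$, these bounds give $|Z(p1_Q)|\le Cc_0t|Q|$ and

$$\hat H(|p|1_Q)\ge\hat H(p^21_Q)\ge(c-Cc_0)|Q|,$$

with $c,C$ independent of $c_0$. Taking $c_0$ small enough, we obtain $\Pr(Q\text{ is bad})\le Ce^{-c|Q|/v}$.

*Step 2: a random partition.* Start from $[0,1]^D$, and split a cube whenever its volume exceeds $v$ and all its children are good. The leaves partition $[0,1]^D$ and have volume greater than $2^{-D}v$. They are all good if the root is good, which holds w.h.p. A leaf has volume at most $v$ or has a bad child. Therefore

$$\Pr(Q\text{ is a leaf})\le Ce^{-c|Q|/v}.$$

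*Step 3: summing over leaves.* Suppose the root is good, and let $f=h-\min_Sh\in\hat{\mathcal F}$. On a leaf $Q$ we have $f=p+R_Qh$ with $p\in\mathcal P$. Since $Q$ is good,

$$-\lambda_{-t}Z(f1_Q)-t\hat H(|f|1_Q)\le\lambda^*|Z(R_Qh)|+t\hat H|R_Qh|\le W_Q|h|_Q,$$

where $W_Q=\lambda^*\|Z(\xi_Q)\|+t\hat H(\|\xi_Q\|)$. By (2) and Cauchy–Schwarz,

$$\hat d(\lambda_{-t})^2\le C\sum_{\text{leaves}}W_Q^2.$$

Independent centred Hilbert-valued variables satisfy $\mathbf E\|\sum Y_i\|^4\le3(\sum\mathbf E\|Y_i\|^2)^2+\sum\mathbf E\|Y_i\|^4$. For $|Q|>2^{-D}v$ and large $N$, we have $N|Q|\ge1$ and $1/N\le2^Dt^2|Q|$. Hence

$$\mathbf EW_Q^4\le C|Q|^{4s/D-2}\big((|Q|/N)^2+t^4|Q|^4\big)\le Ct^4|Q|^{4s/D+2}.$$

Now $\mathbf E[W_Q^21_{Q\text{ is a leaf}}]\le(\mathbf EW_Q^4)^{1/2}\Pr(Q\text{ is a leaf})^{1/2}$, and there are $1/y$ dyadic cubes of volume $y$. Thus

$$\mathbf E\sum_{\text{leaves}}W_Q^2\le Ct^2\sum_{y\in\{1,\,2^{-D},\,2^{-2D},\dots\}}y^{2s/D}e^{-cy/v}\le Ct^2v^{2s/D}.$$

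Markov's inequality completes the upper bound.

**Lower bound in Lemma 9.** The anchor set condition gives a closed cube $Q_0\subset[0,1]^D\setminus K_G$. Tile it by congruent cubes of volume $v'\in[c_1v/2,c_1v]$, where $c_1$ is a small constant. In each tile place a rescaled copy $\psi_i$ of a fixed nonzero smooth bump, with values in $[0,1]$ and support inside the tile.

Almost surely $\hat F_G(\psi_i)=0$. For large $N$, direct calculation gives $\mathbf EZ(\psi_i)^2\ge cv'/N$ and $\mathbf EZ(\psi_i)^4\le C(v'/N)^2$. By Hölder's inequality, $\mathbf E|Z(\psi_i)|\ge c\sqrt{v'/N}$. Since $Z(\psi_i)$ is centred, its negative part has half this mean. Therefore, for $c_1$ small enough,

$$\mathbf E\,(L_{-t}(\psi_i))_+\ge c\sqrt{v'/N}-Ctv'=tv'\big(c\sqrt{v/v'}-C\big)\ge tv'.$$

So $Y=\sum_i(L_{-t}(\psi_i))_+$ has mean at least $t|Q_0|$. Replacing one observation changes $Y$ by at most $C/n$ or $C/m$, according to its sample. The Efron–Stein inequality gives $\operatorname{Var}Y\le C/N=o(t^2)$. Thus $Y\ge t|Q_0|/2$ w.h.p.

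Let $h$ be the sum of those $\psi_i$ with $L_{-t}(\psi_i)>0$. Then $h\ge0$ and $L_{-t}(h)=Y$. The supports are disjoint, so $\|h\|_{W_2^l}\le Cv^{-l/D}$ for each fixed integer $l\ge0$. Interpolation gives $\|h\|_{\mathcal H}\le Cv^{-s/D}$. By Proposition 1, $\hat d(\lambda_{-t})\ge ctv^{s/D}$ w.h.p. ∎

**Proof of Theorem 10.** Let $t=N^{-1/2}\tau^{-D/(2s)}$. The hypotheses give $t\to0$ and $Nt^2\to\infty$. For each fixed $a>0$,

$$e(at)=a^{1-2s/D}\,t\tau.$$

Given $\epsilon>0$, choose $M$ so that $C/M^2<\epsilon/2$ in Lemma 9. We use the upper bound of that lemma twice and the lower bound once.

First, by (1), for a large enough constant $A$,

$$\hat d'(\lambda_{-2At})\le\frac{Me(At)}{\lambda^*At}=\frac{MA^{-2s/D}}{\lambda^*}\,\tau<\tau.$$

Next, since $s>D/2$, we can choose $R>1$ with $MR^{1-2s/D}\le c/2$. By convexity, for a small enough constant $a$,

$$\hat d'(\lambda_{-at})\ge\frac{\hat d(\lambda_{-at})-\hat d(\lambda_{-Rat})}{\lambda^*Rat}\ge\frac{c\,a^{-2s/D}}{2\lambda^*R}\,\tau>\tau.$$

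Hence $\lambda^*at\le\lambda^*-\hat\lambda^G_\tau\le2\lambda^*At$ with probability at least $1-\epsilon-o(1)$. ∎
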